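# MAX-3SAT with Random Signs Is Hard to Approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAX-3SAT when an adversary chooses the three variables of every clause and fair coins choose all the signs. We prove that, unless NP ⊆ BPP, this problem has no polynomial time approximation scheme, even for the optimum value, and the least number of violated clauses cannot be approximated within any constant factor. The same holds for every Boolean predicate that is not identically true and implies no clause of length at most two. This class contains $k$SAT and NAE-$k$SAT for $k\ge3$, and almost all predicates of large arity. On the positive side, majority vote approximates MAX-3SAT with random signs to within ratio $12/11+o(1)$, with high probability, whatever triples the adversary chooses.

## 1 Introduction

Fernandez de la Vega and Karpinski [FK07] showed that Håstad's bound $8/7$ [H01] does not apply to uniformly random 3SAT formulas. They obtained ratio 1.0957 at every fixed clause density, and Interian [I04] lowered this to $10/9.5$. They also asked whether the optimum *value* can be approximated within every ratio greater than 1, that is, whether there is a value approximation scheme (VPTAS). For uniformly random formulas every such ratio can now be reached. The optimum per variable converges at each density [BGT13], so a finite table indexed by the density suffices. The limit is given by the Mézard–Parisi formula [P26].

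A random formula has two sources of randomness, the variables of the clauses and their signs. The majority rule of [FK07] owes its gain to the signs. We ask how much of the approximability survives when *only* the signs are random. This is the semirandom model. For refuting dense formulas, the algorithms in this model match those for uniformly random formulas up to logarithmic factors [F07, AGK21, GKM22]. This has been read as evidence that the difficulty of 3SAT lies in the signs and not in the clause structure [GKM22].

We prove that at bounded density the clause structure alone makes approximation NP-hard. In particular there is no VPTAS for semirandom MAX-3SAT unless NP ⊆ BPP. We also prove that random signs do suffice to beat $8/7$, with a ratio below 1.0957 on every clause structure.

The usual reductions do not work here. A gadget receives its intended signs only with small probability, and its other signings impose unwanted constraints. Our gadget has no intended signs and works for almost every signing. It is a coupon collector process, stopped when almost all points have been hit but many have been hit only once.

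The closest earlier work is that of Guruswami, Micciancio and Regev [GMR05]. By a reduction from set cover, they proved that the covering radius of a linear code is NP-hard to approximate within any constant. Since the distance of a random word from the code is within a factor 2 of the covering radius with probability at least $1/2$, their result essentially settles the case of parity constraints with random right-hand sides. We follow their plan of charging one unit for each chosen set. The new step is to do so without linear structure.

Hardness is also known when the structure is fixed and the signs are adversarial [FJ12], and when parts of a worst-case instance are deleted at random [BRS16]. Random structures with adversarial signs are studied in [AMX26]. We know of no earlier NP-hardness of approximation for 3SAT with uniformly random signs.

Our gaps are very small constants, and our hard formulas are nearly satisfiable rather than satisfiable. The results do not decide Feige's hypothesis on uniformly random formulas [F02].

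## 2 Approximation Algorithms on Semirandom Instances

A *structure* $H$ is a list of $m$ triples of distinct variables. The *semirandom formula* $F$ on $H$ has one clause for each triple, and each of its $3m$ literals is negated independently with probability $1/2$.

Let $m_X(F)$ be the number of clauses satisfied by an assignment $X$, and let $m(F)=\max_X m_X(F)$. We put
$$u(F)=m-m(F),\qquad u(H)=\mathbf E\,u(F).$$

We adapt the definitions of [FK07]. Let $Q$ be a randomized polynomial time algorithm with input $F$. Each guarantee below must hold for every $H$ with $m$ large enough, with probability at least $3/4$ over the signs and the coins of $Q$.

- $Q$ is an *approximation algorithm with ratio* $\alpha$ if it outputs $X$ with $m(F)\le\alpha\, m_X(F)$.
- $Q$ is a *value approximation algorithm with ratio* $\alpha$ if it outputs $m^*$ with $m(F)/\alpha\le m^*\le\alpha\, m(F)$.
- $Q$ *estimates $u(F)$ within a factor* $\alpha$ if it outputs $u^*$ with $u(F)/\alpha\le u^*\le\alpha\, u(F)$.

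An algorithm of the first kind gives one of the second kind. A VPTAS provides a value approximation algorithm for every $\alpha>1$.

The same definitions apply to any predicate $P:\{0,1\}^k\to\{0,1\}$. A structure is then a list of $k$-tuples of distinct variables. The tuple $(v_1,\dots,v_k)$ carries the constraint $P(v_1\oplus s_1,\dots,v_k\oplus s_k)=1$, with independent uniform bits $s_i$.

For $k\ge3$, we call $P$ *2-extendable* if it is not identically true and any values given to any two of its arguments extend to a satisfying assignment. Examples are $k$SAT, NAE-$k$SAT and parity. By a union bound, the fraction of $k$-ary predicates that are 2-extendable tends to 1 as $k\to\infty$.

## 3 Main Results

**Theorem 1.** *For every $R>1$ there are constants $\delta\in(0,1/4)$ and $B$ for which the following problem is NP-hard. Given a 3SAT structure $H$ with $m$ clauses, in which each variable occurs at most $B$ times, distinguish between*
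$$u(H)\le\delta m\qquad\text{and}\qquad u(H)\ge R\,\delta m .$$

**Theorem 2.** *Theorem 1 holds for every 2-extendable predicate $P$ in place of 3SAT, with $\delta$ and $B$ depending on $P$ and $R$.*

**Corollary.** *Suppose that NP ⊄ BPP, and let $P$ be 3SAT or any other 2-extendable predicate. In the semirandom model:*

1. *there is $\alpha>1$ such that no value approximation algorithm, and hence no approximation algorithm, has ratio $\alpha$;*
2. *no polynomial time algorithm estimates $u(F)$ within a constant factor.*

The *majority assignment* gives each variable the value that makes most of its literals true, with ties broken by independent fair coins.

**Theorem 3.** *For every 3SAT structure $H$, the majority assignment $X$ satisfies*
$$\mathbf E\,m_X(F)-\tfrac78m\ \ge\ \tfrac13\left(\mathbf E\,m(F)-\tfrac78m\right).\tag{1}$$
*For every fixed $\varepsilon>0$, the probability that $m(F)\le(12/11+\varepsilon)\,m_X(F)$ tends to 1 as $m\to\infty$, uniformly in $H$.*

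Thus, unless NP ⊆ BPP, the approximation threshold of semirandom MAX-3SAT is greater than 1 and at most $12/11=1.0909\ldots$

Theorems 1 and 2 are proved in Sections 4 and 5, Theorem 3 in Sections 6 and 7, and the Corollary in Section 8.

## 4 Approximation Hardness of Semirandom 3SAT

A *gadget* is a structure with $d$ distinguished variables, its *terminals*. Its other variables are *private* and are never shared with other gadgets.

Once the signs are drawn, the *cost* $g(x)$ of $x\in\{0,1\}^d$ is the least number of violated clauses when the terminals are fixed to $x$. Flipping a terminal has the same effect as flipping its signs. Hence the law of the random function $g$ is invariant under translations of $\{0,1\}^d$.

### 4.1 Forbidding a Single Point

**Lemma 1.** *For every $D\ge2$ and $\theta>0$ there is a gadget with $D$ terminals whose cost takes only the values 0 and 1, with the following property. Let $\kappa_1$ be the probability that exactly one point has cost 1, and $\kappa_2$ the probability that more than one does. Then*
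$$0<\kappa_1\le\theta,\qquad\kappa_2\le\theta\kappa_1 .$$

**Proof.** We use the standard splitting of a long clause. Write the list of terminals $L\ge2$ times in a row as $t_1,\dots,t_\ell$, where $\ell=DL$. With private variables $y_1,\dots,y_{\ell-3}$, take the $\ell-2$ triples
$$(t_1,t_2,y_1),\ (y_1,t_3,y_2),\ \dots,\ (y_{\ell-3},t_{\ell-1},t_\ell).$$

Fix the signs and the values of the terminals. If some terminal literal is true, its clause is satisfied, and the $y_i$ can satisfy the remaining clauses, one each. If some $y_i$ has the same sign in both of its clauses, it satisfies both, and the other private variables satisfy the rest. In the remaining case each $y_i$ satisfies exactly one clause, and the cost is 1.

So at most one point has cost 1. Such a point exists exactly when every $y_i$ has two opposite signs and all occurrences of each terminal have equal signs. Hence $\kappa_2=0$ and $\kappa_1=2^{-(\ell-3)}2^{D-\ell}$, which is at most $\theta$ for large $L$. □

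By translation invariance, the point of cost 1 is uniformly distributed, given that it is unique.

### 4.2 A Cost Function with Two Levels

The next lemma is the main step. Its proof uses only the statement of Lemma 1.

**Lemma 2.** *Let $d\ge1$, $0<p<1$ and $\eta>0$. There is a gadget with $d$ terminals whose cost $g$ can be coupled with a random set $S\subseteq\{0,1\}^d$ so that $S$ contains each point independently with probability $p$, and*
$$\mathbf E\max_x\left|g(x)-\mathbf 1\{x\notin S\}\right|\le\eta .$$

However small $p$ is, a single violated clause is therefore enough to set all $d$ terminals free.

**Proof.** We first study an ideal cost function. For $r\ge1$ put $M=2^r$, and define $K>0$ by
$$(1-e^{-K})^M=1-p .$$
Let $Z(x,z)$, for $x\in\{0,1\}^d$ and $z\in\{0,1\}^r$, be independent Poisson variables of mean $K$. Put
$$g^*(x)=\min_z Z(x,z),\qquad S=\{x:g^*(x)=0\}.$$
Then $S$ has the required law, and $|g^*(x)-\mathbf 1\{x\notin S\}|=(g^*(x)-1)_+$.

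If $g^*(x)\ge2$, then no $Z(x,z)$ equals 1. Also $g^*(x)\le Z(x,0)$. Therefore
$$\mathbf E\,(g^*(x)-1)_+\le K\,(1-Ke^{-K})^{M-1}\le K\exp\!\left(-(M-1)Ke^{-K}\right).$$
As $r\to\infty$ we have $K\to\infty$ and $Me^{-K}\to\mu=-\ln(1-p)>0$. The last bound is then $Ke^{-(\mu+o(1))K}$, which tends to 0. Fix $r$ so that it is at most $2^{-d}\eta/2$. Summing over $x$ gives
$$\mathbf E\max_x\left|g^*(x)-\mathbf 1\{x\notin S\}\right|\le\eta/2.\tag{2}$$

We now build the gadget. Let $D=d+r$ and $\Lambda=K2^D$, and put $\theta=\min\{1,\eta/(4\Lambda+6)\}$. Take $N=\lceil\Lambda/\kappa_1\rceil$ copies of the gadget of Lemma 1 on the same $D$ variables $(x,z)$, and declare $z$ private. If $G(x,z)$ is the sum of the costs of the copies, then $g(x)=\min_zG(x,z)$.

Let $Y_1$ count the copies with exactly one point of cost 1, and $Y_2$ those with more than one. Then
$$\mathbf EY_2=N\kappa_2\le(\Lambda+1)\theta .$$

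A Bernoulli variable and a Poisson variable, both of mean $\kappa_1$, can be coupled at expected distance $2(e^{-\kappa_1}-1+\kappa_1)\le\kappa_1^2$. Hence the binomial variable $Y_1$ can be coupled with a Poisson variable $Y'$ of mean $\Lambda$ so that
$$\mathbf E|Y_1-Y'|\le N\kappa_1^2+|N\kappa_1-\Lambda|\le(\Lambda+2)\theta .$$

Given which copies are counted by $Y_1$, their points of cost 1 are independent and uniform in $\{0,1\}^D$. Continue this sequence with further independent uniform points, and take $Y'$ independent of the sequence. Let $Z(x,z)$ be the number of times $(x,z)$ occurs among its first $Y'$ terms. These counts are independent Poisson variables of mean $K$, and for all $(x,z)$,
$$|G(x,z)-Z(x,z)|\le|Y_1-Y'|+Y_2 .$$
Thus $\mathbf E\max_x|g(x)-g^*(x)|\le(2\Lambda+3)\theta\le\eta/2$. Together with (2), this proves the lemma. □

### 4.3 The Reduction from Set Cover

Let $A_1,\dots,A_s$ be nonempty sets with union $\Omega$, and let $\tau$ be the least number of them that cover $\Omega$. We call the system *$\Delta$-bounded* if each set has at most $\Delta$ elements and each element lies in at most $\Delta$ sets. In that case $s\le\Delta|\Omega|$.

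The next lemma is standard and goes back to [LY94]. We include the proof because we need both bounds.

**Lemma 3.** *For every $R>1$ there is an integer $\Delta$ for which the following is NP-hard. Given a $\Delta$-bounded system and an integer $t$ with $|\Omega|\le\Delta t$, distinguish $\tau\le t$ from $\tau\ge Rt$.*

**Proof.** We use the PCP theorem and parallel repetition [ALMSS98, R98], in the regular form of [F98]. For every $\gamma>0$ there is a constant $q$ for which the following is NP-hard. We are given a biregular bipartite graph with degrees at most $q$, and a map $\pi_f:[q]\to[q]$ for each edge $f=(v,v')$. A labelling of the vertices by $[q]$ satisfies $f$ if $\pi_f$ sends the label of $v$ to the label of $v'$. We must distinguish instances in which all edges can be satisfied from those in which at most a fraction $\gamma$ can.

Take $\gamma<1/(128R^2)$. Replace each vertex by as many copies as its degree, and each edge by all edges between the corresponding copies. This preserves the optimal fraction, as one sees by choosing a random copy of each vertex. The graph is now regular of degree at most $q^2$, with the same number $N$ of vertices on each side. Put $t=2N$.

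The elements are the pairs $(f,T)$ with $f$ an edge and $T\subseteq[q]$. There is one set for each pair consisting of a vertex and a label. For $f=(v,v')$, the element $(f,T)$ lies in the set $(v,i)$ if $\pi_f(i)\in T$, and in the set $(v',j)$ if $j\notin T$. This system is $\Delta$-bounded with $\Delta=q^22^q$, and $|\Omega|\le\Delta t$. A labelling that satisfies all edges gives a cover of size $t$.

Conversely, a cover gives a list of labels $L(v)$ at each vertex. For each edge, $\pi_f(L(v))$ meets $L(v')$, since otherwise $(f,[q]\setminus\pi_f(L(v)))$ is uncovered. If the cover has size less than $Rt$, at most $N/4$ vertices on each side have lists longer than $8R$. So at least half of the edges have two lists of length at most $8R$. Choosing labels at random from the lists satisfies an expected fraction at least $1/(128R^2)>\gamma$. □

**Lemma 4.** *For every $\Delta$ and $\varepsilon\in(0,1)$ there are integers $C$ and $B$ with the following property. From a $\Delta$-bounded system one can construct, in polynomial time, a structure $H$ with at most $C|\Omega|$ clauses and at most $B$ occurrences of each variable, such that*
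$$|u(H)-\tau|\le\varepsilon|\Omega| .$$

**Proof.** Choose $\lambda\ge1$, then an integer $b$, and then $\eta>0$, so that
$$\Delta e^{-\lambda}\le\frac\varepsilon4,\qquad \exp(-2^{b/2})\le\frac\varepsilon4,\qquad\lambda^\Delta2^{-b/2}\le\frac\varepsilon2,\qquad(\Delta+1)\eta\le\frac\varepsilon2 .$$

For every incidence $e\in A_j$ introduce a block $x_{j,e}$ of $b$ variables. Let $x_j$ consist of all blocks of the set $A_j$, and $x_e$ of all blocks of the element $e$. The structure $H$ is the union of the following gadgets from Lemma 2, all with accuracy $\eta$:

- for each $j$, a gadget on $x_j$ with $p=\lambda2^{-b|A_j|}$, which is less than 1;
- for each $e$, a gadget on $x_e$ with $p=2^{-b/2}$.

Only finitely many different gadgets occur, and each terminal belongs to two gadgets. This gives the constants $C$ and $B$.

Let $S_j$ and $S_e$ be the independent random sets coupled with these gadgets, and put
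$$\Phi(x)=\#\{j:x_j\notin S_j\}+\#\{e:x_e\notin S_e\}.$$
The number $u(F)$ is the minimum over $x$ of the sum of the gadget costs. There are at most $(\Delta+1)|\Omega|$ gadgets, so
$$\left|u(H)-\mathbf E\min_x\Phi(x)\right|\le\varepsilon|\Omega|/2 .$$
It remains to compare $\mathbf E\min\Phi$ with $\tau$.

*Upper bound.* Fix an optimal cover $J$. For each element $e$ choose $j(e)\in J$ with $e\in A_{j(e)}$.

For $j\notin J$, take $x_j\in S_j$ if $S_j$ is nonempty, and $x_j=0$ otherwise. The probability that $S_j$ is empty is at most $e^{-\lambda}$. For $j\in J$, set $x_{j,e}=0$ whenever $j\ne j(e)$.

Each element $e$ now has exactly one unassigned block, $x_{j(e),e}$, and the values of its other blocks are independent of $S_e$. Choose the unassigned block so that $x_e\in S_e$, if possible. This fails with probability
$$(1-2^{-b/2})^{2^b}\le\exp(-2^{b/2}).$$
Hence
$$\mathbf E\min\Phi\le\tau+se^{-\lambda}+|\Omega|\exp(-2^{b/2})\le\tau+\varepsilon|\Omega|/2 .$$

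*Lower bound.* Call $e$ *lucky* if one can pick a point of $S_j$ for every $j$ with $e\in A_j$ so that the $e$-blocks of these points form a point of $S_e$. Since $\mathbf E|S_j|=\lambda$, the expected number of such choices is at most $\lambda^\Delta2^{-b/2}$. So $e$ is lucky with probability at most $\varepsilon/2$.

Given any $x$, consider the sets $A_j$ with $x_j\notin S_j$. An element $e$ that they do not cover either is lucky or has $x_e\notin S_e$. Adding one set for each such element gives a cover. Therefore
$$\tau\le\Phi(x)+\#\{\text{lucky elements}\}\qquad\text{for all }x,$$
and $\mathbf E\min\Phi\ge\tau-\varepsilon|\Omega|/2$. □

**Proof of Theorem 1.** Apply Lemma 3 with $2R$ in place of $R$, and Lemma 4 with $\varepsilon=1/(2\Delta)$. We may assume $C\ge7$. We obtain a structure with at most $C\Delta t$ clauses and $|u(H)-\tau|\le t/2$.

Add clauses on new, pairwise disjoint triples until $m=C\Delta t$. This does not change $u(H)$. Put $\delta=3/(2C\Delta)$.

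If $\tau\le t$, then $u(H)\le3t/2=\delta m$. If $\tau\ge2Rt$, then $u(H)\ge2Rt-t/2\ge R\delta m$. □

## 5 Other Predicates

We now prove Theorem 2. Let $P$ be 2-extendable. Choose a minimal set $I$ of coordinates on which some assignment has no satisfying extension. Then $|I|\ge3$. Let $W\subseteq\{0,1\}^I$ be the set of all such assignments.

By the minimality of $I$, no two points of $W$ differ in exactly one coordinate. We always fill the positions outside $I$ with fresh private variables. A constraint then has cost 1 if its signed values on $I$ lie in $W$, and cost 0 otherwise.

In building gadgets we may therefore assume that $I=[k]$ and that $W\neq\emptyset$ is the set of falsifying points of $P$. Write $e_i$ for the unit vectors of $\mathbb F_2^k$. We have the following property.

$(*)$ *Every line $\{a,a+e_i\}$ contains at most one point of $W$. Thus any one variable of a constraint can satisfy it, whatever the values of the others.*

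For the moment we allow a position to hold the constant 0, which still receives a random sign. The constants are removed in Section 5.3.

If $W$ is invariant under all translations by $e_i+e_j$, then it contains a parity class, and by $(*)$ it equals that class. We treat this case second.

### 5.1 The Case of Predicates Other than Parity

After renumbering the coordinates, there is $a^\circ\in W$ with $a^\circ+e_1+e_2\notin W$. By $(*)$ also $a^\circ+e_1\notin W$. So
$$\text{the line through }a^\circ+e_1\text{ in direction }e_2\text{ misses }W.\tag{3}$$

We prove Lemma 1 for $P$. The proofs of Lemmas 2 and 4 then apply unchanged.

The gadget is a chain of $\ell=2DL$ constraints, called *links*. Link $h$ has input $y_{h-1}$ and output $y_h$. Here $y_0$ and $y_\ell$ are constants, and the other $y_h$ are private. There are two kinds of links, with constants in all positions not mentioned:

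- a *filter* has its input in position 1 and its output in position 2;
- a *reader* has a terminal in position 1, its output in position 2 and its input in position 3.

The chain consists of $L$ rounds. In each round, for every terminal in turn, there is a filter followed by a reader of that terminal.

Fix the signs and a value $w\in\{0,1\}^D$ of the terminals. Go along the chain starting from $y_0=0$, treating $y_\ell$ for now as a variable. Say that a link *forces* if, for the current input, one value of its output falsifies it. In that case give the output the other value. If the link does not force, give the output the value 0.

This procedure satisfies the first $\ell-1$ links, so the cost $g(w)$ is at most 1. If some link does not force, we can satisfy all later links from right to left by choosing their inputs, using $(*)$. Hence $g(w)=1$ exactly when all links force and the last forced value is 1.

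Let $v_h\in\{0,1\}^k$ be the signed argument of link $h$, with the input given by this procedure and with output 0. Each link has fresh signs, so the $v_h$ are independent and uniform. Link $h$ forces exactly when the line $\{v_h,v_h+e_2\}$ contains a point $a_h\in W$. This has probability $\beta=2|W|/2^k$, and $0<\beta<1$ by (3). The forced value is 1 exactly when $v_h\in W$. Consequently
$$\Pr(g(w)=1)=\beta^\ell/2 .$$
Given that all links force, the points $a_h$ are independent and uniform in $W$.

**Claim.** *If $w'\ne w$, then $\Pr(g(w)=g(w')=1)\le\beta^\ell\zeta^L$, where $\zeta=1-|W|^{-2}<1$.*

**Proof of the claim.** Condition on all links forcing for $w$. Choose a terminal on which $w$ and $w'$ differ. Suppose that in some round its filter $h$ and its reader $h+1$ have $a_h=a_{h+1}=a^\circ$. Run the procedure for $w'$.

If the filter has a different input than it had for $w$, it does not force, by (3). If it has the same input, it has the same output. The argument of the reader then differs from $v_{h+1}$ only in position 1, so the reader does not force, again by (3).

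In both cases $g(w')=0$. The conditional probability that no round has $a_h=a_{h+1}=a^\circ$ is $\zeta^L$. □

It follows that
$$\beta^\ell\left(\tfrac12-2^D\zeta^L\right)\le\kappa_1\le2^D\beta^\ell,\qquad\kappa_2\le4^D\beta^\ell\zeta^L .$$
For large $L$ these bounds give Lemma 1.

### 5.2 The Case of Parity

Here a Hamming code replaces Lemma 2, in the spirit of [GMR05].

An equation $w_1+\dots+w_l=\sigma$ with uniform right-hand side is implemented by the chain
$$y_{h-1}+w_h+y_h=\sigma_h\qquad(1\le h\le l),$$
where $y_0$, $y_l$ and the remaining positions are constants, and $\sigma=\sum_h\sigma_h$. The chain has cost 0 if the equation holds and cost 1 otherwise.

Let $\varphi:\mathbb F_2^d\to\mathbb F_2^c$ be linear. Call a vector of $\mathbb F_2^c$ *long* if its Hamming weight is at least 2. Introduce a private variable $z_v$ for each long $v$. Take one equation for each nonzero vector of $\mathbb F_2^c$:
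$$z_v=\sigma_v\quad(v\text{ long}),\qquad\varphi(x)_i+\sum_{v\text{ long}}v_iz_v=\sigma_{e_i}\quad(1\le i\le c).$$

Put $\sigma^*=\sum_{v\ne0}\sigma_vv$, which is uniform in $\mathbb F_2^c$. As $z$ varies, the set of violated equations ranges over exactly those sets of nonzero vectors whose sum is $\varphi(x)+\sigma^*$. The cost of this gadget is therefore $\mathbf 1\{\varphi(x)\ne\sigma^*\}$.

In the proof of Lemma 4, use this gadget with $\varphi$ the identity on each $x_j$, and with $\varphi$ the sum of the blocks on each $x_e$. Each $S_j$ is then a single point, and one unassigned block always suffices to reach $S_e$. Each element is lucky with probability $2^{-b}$. So the conclusion of Lemma 4 holds once $2^{-b}\le\varepsilon$.

### 5.3 Removing the Constants

In both cases we have a structure $H_0$ with constants, with $|\Omega|\le m\le C|\Omega|$ constraints, and with $|u(H_0)-\tau|\le\varepsilon|\Omega|$. Let $k$ again be the original arity of $P$, and fix an integer $T\ge kC^2/\varepsilon^2$. By taking disjoint copies of the set system, we may assume $m\ge T$.

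Split the constraints into $\lceil m/T\rceil$ groups of size at most $T$. Give each group $k$ new variables, and replace every constant in position $i$ by the $i$th new variable of its group. Call the resulting structure $H$. It has $n'\le2km/T$ new variables, each occurring at most $T$ times.

For an assignment $c$ of the new variables, let $u_c$ be the least number of violated constraints when they are fixed to $c$. Because the signs are uniform, every $u_c$ has mean $u(H_0)$.

Changing the signs of one constraint changes $u_c$ by at most 1. The bounded differences inequality [M89] gives
$$\mathbf E\exp\big(\xi\,(u(H_0)-u_c)\big)\le\exp(\xi^2m/8)\qquad(\xi>0).$$
Bounding the maximum of these $2^{n'}$ exponentials by their sum, and optimizing $\xi$, we get
$$0\le u(H_0)-u(H)=\mathbf E\max_c\big(u(H_0)-u_c\big)\le\sqrt{\tfrac12mn'\ln2}\le m\sqrt{k/T}\le\varepsilon|\Omega| .$$

Thus Lemma 4 holds for $P$, with $2\varepsilon$ in place of $\varepsilon$, on all sufficiently large set systems. A constraint on fresh variables can always be satisfied, so the padding in the proof of Theorem 1 also applies. This proves Theorem 2. □

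## 6 A 12/11-Approximation Algorithm

We prove (1). Let $d(v)$ be the number of occurrences of the variable $v$; we ignore variables that do not occur. Let $U_d$ be a sum of $d$ independent uniform signs, and put $b_d=\mathbf E|U_d|/d$. It is standard that
$$b_1=1,\qquad b_{2i}=b_{2i+1}=\binom{2i}{i}4^{-i}\quad(i\ge1).$$

### 6.1 The Value of the Majority Assignment

A given literal of $v$ is false under $X$ with probability $(1-b_{d(v)})/2$. Different variables depend on disjoint sets of signs and coins. Hence a clause $\mathcal C$ is violated with probability
$$\frac18\prod_{v\in\mathcal C}(1-b_{d(v)})\le\frac1{24}\sum_{v\in\mathcal C}(1-b_{d(v)})^3,$$
by the inequality of arithmetic and geometric means. Summing over the clauses gives
$$\mathbf E\,m_X(F)-\tfrac78m\ge\frac1{24}\sum_vd(v)\left(1-(1-b_{d(v)})^3\right).\tag{4}$$

### 6.2 An Upper Bound on the Optimum

Let $V_d$ be a sum of $d$ independent variables, each equal to $1$, $-1$, $0$ with probabilities $1/8$, $1/8$, $3/4$.

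**Lemma 5.** $\ \mathbf E\,m(F)-\tfrac78m\le\tfrac12\sum_v\mathbf E|V_{d(v)}|$.

**Proof.** We replace the clauses one at a time, comparing frozen variables as in the interpolation of [BGT13]. A clause is replaced by one of the six unit clauses on its variables, each with probability $1/8$, or by nothing, with probability $1/4$.

Consider one step, and condition on all the other clauses present. Put $\phi_v=1$ if $v$ takes the same value in all their optimal assignments, and $\phi_v=0$ otherwise. Adding a clause raises the least number of violations by 1 if every optimal assignment violates it, and leaves it unchanged otherwise.

For the random clause on $(v_1,v_2,v_3)$, the expected increase is $\phi_{v_1}\phi_{v_2}\phi_{v_3}/8$. For its replacement, the expected increase is
$$\frac{\phi_{v_1}+\phi_{v_2}+\phi_{v_3}}8\le\frac{\phi_{v_1}\phi_{v_2}\phi_{v_3}}8+\frac14 .$$
So the final formula has expected minimum at most $u(H)+m/4$.

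The final formula consists of unit clauses, and their expected number is $3m/4$. At the variable $v$, the number of positive unit clauses minus the number of negative ones has the law of $V_{d(v)}$. The expected minimum is therefore $\frac38m-\frac12\sum_v\mathbf E|V_{d(v)}|$. This gives
$$u(H)\ge\tfrac18m-\tfrac12\sum_v\mathbf E|V_{d(v)}|,$$
which is the assertion. □

### 6.3 Comparing the Two Bounds

By (4) and Lemma 5, inequality (1) follows from the next lemma.

**Lemma 6.** *For all $d\ge1$, $\ 4\,\mathbf E|V_d|/d\le1-(1-b_d)^3$.*

**Proof.** For $d=1,2,3$ the left side equals $1$, $7/8$, $25/32$, and the right side equals $1$, $7/8$, $7/8$.

For $d\ge4$ we have $b_d\le3/8$, and so
$$1-(1-b_d)^3=b_d(3-3b_d+b_d^2)\ge2b_d .$$
It thus suffices to show that $\mathbf E|V_d|\le\frac12\mathbf E|U_d|$.

The variable $V_d$ has the law of $\frac12U_{2Y}$, where $Y$ is an independent binomial variable with parameters $d$ and $1/2$. We have
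$$\mathbf E|U_{j+1}|-\mathbf E|U_j|=\Pr(U_j=0).$$
It follows that $i\mapsto\mathbf E|U_{2i}|$ is increasing and concave, and that $\mathbf E|U_{d+1}|=\mathbf E|U_d|$ for odd $d$. Jensen's inequality now gives
$$\mathbf E|U_{2Y}|\le\mathbf E|U_{2\lceil d/2\rceil}|=\mathbf E|U_d|.\qquad\square$$

Put $A=\mathbf E\,m(F)-\frac78m$, so that $0\le A\le m/8$. By (1),
$$\frac{\mathbf E\,m(F)}{\mathbf E\,m_X(F)}\le\frac{\frac78m+A}{\frac78m+\frac13A}\le\frac{1}{\frac78+\frac1{24}}=\frac{12}{11}.\tag{5}$$

## 7 Proof of Concentration

For any predicate, changing the signs of one constraint changes $u(F)$ by at most 1. By [M89],
$$\Pr\big(|u(F)-u(H)|\ge\xi m\big)\le2e^{-2\xi^2m}\qquad(\xi>0).\tag{6}$$

For the majority assignment we show that the violations of distinct clauses are nonpositively correlated. Consider two occurrences of a variable $v$, with signs $s,s'\in\{\pm1\}$. Let $\chi\in\{\pm1\}$ be the value given to $v$, and write $b=b_{d(v)}$. Both literals are false with probability
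$$\tfrac14\,\mathbf E\,(1-s\chi)(1-s'\chi)=\tfrac14\,(1-2b+\mathbf E\,ss')=\tfrac14(1-2b)\le\left(\tfrac{1-b}2\right)^2 .$$

Different variables are independent. Multiplying over the variables, the probability that two distinct clauses are both violated is at most the product of their separate probabilities. Each clause is violated with probability at most $1/8$. Therefore
$$\operatorname{Var}m_X(F)\le m/8 .$$

By Chebyshev's inequality and (6), both $m_X(F)$ and $m(F)$ lie within $m^{2/3}$ of their means with probability $1-O(m^{-1/3})$, uniformly in $H$. Both means are at least $7m/8$, so (5) completes the proof of Theorem 3. □

## 8 Value Approximation Algorithms

We prove the Corollary. Given a structure from Theorem 1 or 2, we draw the signs ourselves and run the supposed algorithm on $F$. Taking disjoint copies of the structure, we may assume that $m$ is as large as we need.

For part 1, take $R=4$. By (6), with probability $1-o(1)$ we have $m(F)\ge(1-2\delta)m$ in the first case and $m(F)\le(1-3\delta)m$ in the second. A value approximation algorithm whose ratio satisfies
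$$\alpha^2<\frac{1-2\delta}{1-3\delta}$$
separates the two cases with probability at least $3/4-o(1)$. This gives NP ⊆ BPP.

For part 2, suppose that $u(F)$ can be estimated within a factor $\alpha$, and take $R>4\alpha^2$. By (6), with probability $1-o(1)$ we have $u(F)\le2\delta m$ in the first case and $u(F)\ge R\delta m/2$ in the second. The estimate is then at most $2\alpha\delta m$ in the first case and larger than this in the second. Again NP ⊆ BPP. □

The Corollary also holds in the smoothed model of [F07], where each sign of an arbitrary formula is flipped independently with a given probability. Indeed, smoothing a semirandom formula does not change its law.

## 9 Further Research

The gadget of Lemma 2 is at least doubly exponential in its number of terminals. The lower bound on the ratio is correspondingly close to 1, and it would be interesting to locate the true threshold below $12/11$.

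Our reduction pays one violated clause for each chosen set. Is it NP-hard to distinguish structures whose random signing is satisfiable with high probability from structures whose random signing is unsatisfiable with high probability?

Theorem 2 does not cover MAX-2SAT, or MAX-CUT with random edge signs. We do not know whether these problems have a VPTAS on arbitrary graphs.
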